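# The Price of Removing the Total Variation Term from PAC-Bayes Bounds for Adversarial Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the PAC-Bayesian bound of Viallard et al. (2021) on the averaged-max adversarial risk can be improved when it only has to hold for the majority vote that minimizes it. That bound contains a total variation (TV) term, which does not vanish as the sample size $m$ grows. We delete this term and multiply the remaining complexity term by a factor $a$. We prove *(i)* that for $a=1$, with probability $1/\mathrm{poly}(m)$, the minimizer can be certified as almost always right while it is almost always wrong, *(ii)* that confidence $1-\delta$ requires a factor of order $(\ln(m/\delta)/\ln m)^{1/4}$, and *(iii)* that this order is sufficient whenever $\ln(1/\delta)\le m^{1/100}$. The last result holds for any number of perturbations and for the classical worst-case adversarial risk.

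## 1 Introduction

A majority vote can resist adversarial perturbations even when none of its voters does, since an attacker must fool many voters with the same perturbation. A generalization bound for robust majority votes should be able to certify this effect.

Viallard, Vidot, Habrard and Morvant (2021) introduced the *averaged-max adversarial risk*, in which the vote faces the worst of $n$ sampled perturbations, and they proved a PAC-Bayesian bound that does not depend on $n$. Their proof attacks each voter separately. Returning to the empirical risk of the vote costs a TV term, which is large when different voters are fooled by different perturbations. In their experiments with real-valued voters, this term makes the bound vacuous under attack. Their training objective has no TV term, because it uses one perturbation per example, and they note that the term would have to be minimized for $n>1$.

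We ask whether the term is needed at all. A learner that minimizes a bound uses it for a single posterior, so it is enough for the bound to hold *at its own minimizer*. We show that the TV term can then be exchanged for a multiplicative factor, and we find the optimal order of this factor. It is a constant exactly when $\delta$ is at least an inverse polynomial in $m$.

Behind this result is a sharp tail bound for KL-regularized minimizers of nonsmooth convex losses. At inverse temperature $\lambda$, the best bound from algorithmic stability contains the term $\lambda\ln(1/\delta)$. We show that the right term is $\lambda\sqrt{1+\ln(1/\delta)/\ln m}$.

**Organization of the paper.** Section 2 gives the setting and earlier work. Section 3 states the lower bound and the matching upper bound. The proofs are in the Appendix.

## 2 Basics on adversarially robust PAC-Bayes

### 2.1 General setting

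Let $\mathcal H$ be a finite set of voters $h:\mathbb R^d\to[-1,1]$, and let $P$ be a prior with full support. No constant below depends on $|\mathcal H|$ or $d$. A posterior $Q$ defines the vote $H_Q(x)=\operatorname{sign}\mathbb E_{h\sim Q}h(x)$.

A perturbed example $z=((x,y),\mathcal E)\sim\mathbf D^n$ consists of an example with $y\in\{-1,1\}$ and a set $\mathcal E$ of $n$ perturbations. These are drawn independently from a distribution $\omega_{(x,y)}$ on a norm ball $B$. We write $n=\infty$ for the classical case $\mathcal E=B$. A *problem* is a choice of $\mathcal H$, $P$ and $\mathbf D^n$. The sample $\mathbf S=(z_1,\dots,z_m)$ is i.i.d., with $m\ge2$. We use the loss
$$\ell_z(Q)=\sup_{\epsilon\in\mathcal E}\ \mathbb E_{h\sim Q}\tfrac12\big[1-yh(x+\epsilon)\big],$$
assumed measurable in $z$. Its true and empirical means are $\overline A_{\mathbf D^n}(Q)$ and $\overline A_{\mathbf S}(Q)$, and the generalization gap is
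$$\Gamma(Q)=\overline A_{\mathbf D^n}(Q)-\overline A_{\mathbf S}(Q).$$
The averaged-max risk is $A_{\mathbf D^n}(Q)=\Pr(\exists\epsilon\in\mathcal E:H_Q(x+\epsilon)\ne y)$. By Markov's inequality, $A_{\mathbf D^n}\le2\overline A_{\mathbf D^n}$. For $\delta\in(0,\frac12]$, put
$$c=\ln\frac{2\sqrt m}{\delta},\qquad \Lambda=\frac{\ln(m/\delta)}{\ln m},\qquad r(Q)=\sqrt{\frac{\mathrm{KL}(Q\|P)+c}{2m}}.$$

Theorem 7 of Viallard et al. (2021) states that, with probability at least $1-\delta$, for all $Q$,
$$\begin{aligned}\overline A_{\mathbf D^n}(Q)&\le\frac1m\sum_{i}\mathbb E_{h\sim Q}\max_{\epsilon\in\mathcal E_i}\tfrac12\big[1-y_ih(x_i+\epsilon)\big]+r(Q)\\&\le\overline A_{\mathbf S}(Q)+\frac1m\sum_i\mathbb E_{h\sim Q}\mathrm{TV}(\rho_i^h,\pi_i)+r(Q).\end{aligned}\tag{1}$$
Here $\rho_i^h$ is the point mass on the worst perturbation for $h$, and $\pi_i$ is any distribution on $\mathcal E_i$.

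Both forms can be very loose. Take $N\ge3$ voters and $N$ perturbations, and let voter $k$ output $-y$ under perturbation $k$ and $y$ otherwise. Once every $\mathcal E_i$ contains all $N$ perturbations, both bounds exceed $1$ for every $Q$. Yet the uniform vote has loss $1/N$ and never errs.

### 2.2 Related works

**Adversarial generalization bounds.** Uniform bounds for robust losses depend on the number of perturbations (Attias et al., 2019), use the structure of the model (Yin et al., 2019), or move the maximum inside the model as in (1) (Khim and Loh, 2018). Uniform convergence has no dimension-free rate for general convex Lipschitz losses (Shalev-Shwartz et al., 2010; Feldman, 2016). From the last two works we borrow the idea of a coordinate that is penalized only on unseen points. In our setting, that coordinate must also be selected by a regularized objective with a unique minimizer.

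**Stability.** KL-regularized minimizers are $O(\lambda)$-uniformly stable (Bousquet and Elisseeff, 2002). After Feldman and Vondrák (2019) and Bousquet et al. (2020), Nguyen-Cung and Nguyen (2026) proved that such algorithms have a gap of order at most $\lambda\ln(1/\delta)+\sqrt{\ln(1/\delta)/m}$. Dewasurendra (2026) showed that this is optimal over all uniformly stable algorithms. The excess risk bound of Klochkov and Zhivotovskiy (2021) for strongly convex losses is also linear in $\ln(1/\delta)$. With a union bound over $\lambda$, stability gives a factor $a$ of order $\sqrt{\ln(m/\delta)}$, which diverges even for fixed $\delta$. We obtain $\Lambda^{1/4}$.

## 3 Self-certifying adversarial bounds

### 3.1 The bound without the TV term

For $a\ge1$, let
$$\mathtt B_a(Q)=\overline A_{\mathbf S}(Q)+a\,r(Q).$$
Thus $\mathtt B_1$ is the last line of (1) with the TV term deleted.

**Definition 1.** The bound $\mathtt B_a$ is *self-certifying* at $(m,\delta)$ if, for every problem, with probability at least $1-\delta$, every minimizer $Q$ of $\mathtt B_a$ satisfies $\overline A_{\mathbf D^n}(Q)\le\mathtt B_a(Q)$.

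The objective $\mathtt B_a$ need not be convex. However, its minimizers lie on the regularization path
$$Q_\lambda=\operatorname*{argmin}_Q F_\lambda(Q),\qquad F_\lambda(Q)=\lambda\sum_{i=1}^m\ell_{z_i}(Q)+\mathrm{KL}(Q\|P).$$

**Proposition 2.** *Every local minimizer $Q$ of $\mathtt B_a$ equals $Q_\lambda$ for $\lambda=4r(Q)/a$.*

### 3.2 Lower bounds

The next theorem shows that the gap at the minimizer can have a heavy tail, whichever $\delta$ is written in the objective.

**Theorem 3.** *Let $a\ge1$, $c\le K\le m/(50a)^2$, $t\in\{1,\dots,m\}$ and $m^{4m}\le n\le\infty$. There is a problem for which, with probability at least $m^{-5t}$, the bound $\mathtt B_a$ has a unique minimizer $Q$, and*
$$\mathrm{KL}(Q\|P)=K,\qquad\Gamma(Q)\ge\min\Big\{\frac18,\ \frac1{200a}\sqrt{\frac{tK}m}\Big\}.$$
*If $t\ge10^5a^4$, then on the same event $\overline A_{\mathbf D^n}(Q)>\mathtt B_a(Q)$ and $A_{\mathbf D^n}(Q)>2\,\mathtt B_a(Q)$.*

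In (1), the confidence term is added to the KL-divergence. Here $t$ multiplies it. The failure can also be complete.

**Corollary 4.** *For every $\varepsilon\in(0,\frac12]$ there is an integer $t$ with the following property. Let $m\ge t$, $c\le\varepsilon^2m/400$ and $m^{4m}\le n\le\infty$. There is a problem for which, with probability at least $m^{-5t}$, the unique minimizer $Q$ of $\mathtt B_1$ satisfies*
$$\mathtt B_1(Q)\le\varepsilon\qquad\text{and}\qquad A_{\mathbf D^n}(Q)\ge1-2/m^2.$$
*Moreover, for a single $\mathbf D^n$, there are $m^{5t}$ pairs $(\mathcal H,P)$ such that this happens for at least one pair with probability at least $1-2/m$.*

Viallard et al. select among $T$ priors by replacing $\delta$ with $\delta/T$. By the second statement, once the TV term is deleted, the resulting simultaneous guarantee can fail with probability close to one, for $\delta=0.05$ and polynomial $T$.

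### 3.3 A matching upper bound

**Theorem 5.** *There is an absolute constant $C$ such that, for every problem with $1\le n\le\infty$ and every $\delta$ with $\ln(1/\delta)\le m^{1/100}$, with probability at least $1-\delta$, for all $\lambda>0$,*
$$\Gamma(Q_\lambda)\le C\Big(\lambda\sqrt\Lambda+\sqrt{c/m}\Big).$$

The first term is optimal. The minimizer in Theorem 3 is $Q_\lambda$ for a deterministic $\lambda\le(4/a)\sqrt{K/m}$, and its gap is at least $\min\{1/8,\lambda\sqrt t/800\}$ with probability at least $m^{-5t}$.

The proof compares the true attack with attacks that are frozen in advance, for which the loss is linear in $Q$. The gain of $\ln m$ comes from a counting lemma: only an $m^{-\Omega(j)}$ fraction of small held-out sets contain $2j$ examples on which the frozen attack is suboptimal by more than $50\lambda\sqrt j$.

Theorem 5 extends to inexact optimization. By (2) below and Pinsker's inequality, it holds for any $Q$ after adding $\sqrt{2(F_\lambda(Q)-\min F_\lambda)}$ to the right-hand side.

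Combining the two theorems gives the optimal factor.

**Theorem 6.** *There are absolute constants $C_0$ and $m_0$ such that, for $m\ge m_0$ and $\ln(1/\delta)\le m^{1/100}$:*

*(i) if $1\le a\le\Lambda^{1/4}/50$, then $\mathtt B_a$ is not self-certifying;*

*(ii) if $a\ge C_0\Lambda^{1/4}$, then $\mathtt B_a$ is self-certifying, and the guarantee covers all local minimizers.*

In the example of Section 2.1, with a uniform prior and fixed $\delta$, part *(ii)* certifies a loss of $1/N+O(\sqrt{\ln m/m})$, whereas (1) is vacuous.

## 4 Conclusion

For a learner that minimizes the bound, removing the TV term costs a factor of order $(\ln(m/\delta)/\ln m)^{1/4}$. For fixed or polynomially small $\delta$, the usual PAC-Bayesian rate therefore holds for the worst-case adversarial loss of the learned vote, with no assumption on how the voters respond to perturbations.

Our results concern orders of magnitude, and the constants are too large for numerical certificates. The lower bound uses artificial voters and a very large or infinite $n$, and it concerns bound minimization rather than all learners. We leave open whether $a=1$ is enough for a single prior and fixed $\delta$, or for moderate $n$.

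# Appendix

We write $\langle g,Q\rangle=\mathbb E_{h\sim Q}g(h)$ and $\mathrm{TV}(Q,Q')=\frac12\|Q-Q'\|_1$. We use Pinsker's inequality $\mathrm{KL}\ge2\mathrm{TV}^2$ and the change of measure inequality $\langle u,Q\rangle\le\mathrm{KL}(Q\|R)+\ln\langle e^u,R\rangle$.

## A Proof of Proposition 2

By concavity of the square root, for every posterior $W$,
$$r(W)\le r(Q)+\frac{\mathrm{KL}(W\|P)-\mathrm{KL}(Q\|P)}{4m\,r(Q)}.$$
With $\lambda=4r(Q)/a$, this gives $\mathtt B_a(W)-\mathtt B_a(Q)\le(F_\lambda(W)-F_\lambda(Q))/(\lambda m)$. Hence $Q$ is a local minimizer of the strictly convex function $F_\lambda$. ∎

## B Proofs of Theorem 3 and Corollary 4

Let $J(x)=\ln\frac{1+x}{1-x}$, so that $2x\le J(x)\le3x$ on $[0,\frac12]$. Both results follow from one construction.

**Lemma 7.** *Let $m\ge3$, $t\in\{1,\dots,m\}$, $K\ge c$ and $m^{4m}\le n\le\infty$. Put $\sigma=\sqrt{K/m}$. Suppose that $\theta\in(0,\frac12]$, $\eta\in(0,1)$ and $\ell_0\in[\frac{1-\eta}4,\frac12]$ satisfy*
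$$\eta J(\eta)\le2t\theta^2,\qquad5\theta^2\le\sigma^2,\qquad5a\sigma+9a\theta/\sigma\le\ell_0.$$
*Then there is a problem for which, with probability at least $m^{-5t}$, $\mathtt B_a$ has a unique minimizer $Q$, and*
$$\mathrm{KL}(Q\|P)=K,\qquad\overline A_{\mathbf S}(Q)=\ell_0,\qquad\mathtt B_a(Q)\le\ell_0+a\sigma,\qquad\Pr_z\big(\ell_z(Q)\ge\ell_0+\tfrac\eta2\big)\ge1-\tfrac2{m^2}.$$

*Proof.* **The code.** Let $N=m^3$. Let $\mathcal C$ be a maximal family of $m$-subsets of $[N]$ such that $|I\setminus I'|\ge t$ for distinct $I,I'\in\mathcal C$. At most $\sum_{k<t}(mN)^k\le m^{4t}$ sets lie within $t-1$ exchanges of a given set. By maximality, $\mathcal C$ contains at least an $m^{-4t}$ fraction of all $m$-subsets.

**Prior and posteriors.** We have $m\theta J(\theta)+\eta J(\eta)\le5m\theta^2\le K$, so there is $\zeta\in[0,1)$ with
$$m\theta J(\theta)+\eta J(\eta)+\zeta J(\zeta)=K.$$
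Index the voters by $(u,v,w)\in\{\pm1\}^N\times\{\pm1\}^{\mathcal C}\times\{\pm1\}$. Under $P$, the coordinates $u_i$, $v_I$, $w$ are independent with means $-\theta$, $-\eta$, $-\zeta$. For $I\in\mathcal C$, obtain $Q_I$ from $P$ by reversing the means of $w$, of $v_I$, and of $u_i$ for $i\in I$. Then
$$f_I:=\ln\frac{Q_I}P=J(\theta)\sum_{k\in I}u_k+J(\eta)v_I+J(\zeta)w,\qquad\mathrm{KL}(Q_I\|P)=K.$$

**Losses.** Let $\rho=a/(\sigma m)$. For $i\in[N]$ and $I\in\mathcal C$, define a function of the voter by
$$g_{i,I}=\begin{cases}\ell_0+\rho(K-f_I)+2\rho J(\theta)\big(\sum_{k\in I}u_k-mu_i\big)&\text{if }i\in I,\\ \ell_0+(v_I+\eta)/4&\text{if }i\notin I.\end{cases}$$
These functions take values in $[0,1]$. In the second case, this follows from the range of $\ell_0$. For the first, note that $K\ge1$, so $xJ(x)\le K$ implies $J(x)\le2K$. Therefore
$$|g_{i,I}-\ell_0|\le\rho\big(5K+3mJ(\theta)\big)\le5a\sigma+9a\theta/\sigma\le\ell_0.$$

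**The problem.** Take $d=1$, $B=[-1,1]$, $y=1$, and $x$ uniform on $\{3i:i\in[N]\}$. Let $\omega$ be uniform on distinct points $\epsilon_0$ and $(\epsilon_I)_{I\in\mathcal C}$ of $B$. Set $h(3i+\epsilon_I)=1-2g_{i,I}(h)$. Set $h=1-2\ell_0$ elsewhere, except at the unused input $0$, where we give the voters distinct values.

Call an example *complete* if $\mathcal E$ contains the support of $\omega$. This fails with probability at most $m^{3m}e^{-m^m}\le m^{-2}$. A complete example at $3i$ has loss $\max\{\ell_0,\max_I\langle g_{i,I},Q\rangle\}$. With probability at least $(1-\frac3{2m})m^{-4t}\ge m^{-5t}$, the $m$ examples are complete and their indices form a set $S\in\mathcal C$. We work on this event.

**The risks of $Q_S$.** Let $i\in S$. If $I=S$ or $i\notin I$, then $\langle g_{i,I},Q_S\rangle=\ell_0$. Otherwise, with $s=|I\setminus S|\ge t$,
$$\langle g_{i,I},Q_S\rangle-\ell_0=\rho\big[2s\theta J(\theta)+2\eta J(\eta)\big]-4\rho s\theta J(\theta)\le0.$$
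So $\overline A_{\mathbf S}(Q_S)=\ell_0$. For $i\notin S$, we have $\langle g_{i,S},Q_S\rangle=\ell_0+\eta/2$. A fresh example is complete and has its index outside $S$ with probability at least $1-2/m^2$.

**Optimality of $Q_S$.** Let $\Psi(k)=a\sqrt{(k+c)/(2m)}$, so that $\Psi(K)\le a\sigma=\rho K$. Fix $Q$ and let $k=\mathrm{KL}(Q\|P)$. If $k>K$, then $\mathtt B_a(Q)>\ell_0+\Psi(K)=\mathtt B_a(Q_S)$. If $k\le K$, then $\Psi(k)\ge\Psi(K)-\rho(K-k)$, because $\Psi$ is concave and nonnegative. In addition,
$$\overline A_{\mathbf S}(Q)\ge\frac1m\sum_{i\in S}\langle g_{i,S},Q\rangle=\ell_0+\rho\big(K-\langle f_S,Q\rangle\big)=\ell_0+\rho(K-k)+\rho\,\mathrm{KL}(Q\|Q_S).$$
Hence $\mathtt B_a(Q)\ge\mathtt B_a(Q_S)+\rho\,\mathrm{KL}(Q\|Q_S)$, and $Q_S$ is the unique minimizer. ∎

**Proof of Theorem 3.** Here $a\sigma\le1/50$ and $m\ge2500$. Take
$$\theta=\frac\sigma{36a},\qquad\eta=\min\Big\{\frac12,\frac{\sigma\sqrt t}{50a}\Big\},\qquad\ell_0=\frac12-\frac\eta4.$$
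Lemma 7 applies, since $\eta J(\eta)\le3\eta^2\le2t\theta^2$ and $5a\sigma+9a\theta/\sigma\le0.35\le\ell_0$. As $\eta\ge\sigma^2\ge1/m$, we get $\Gamma(Q)\ge\eta/2-2/m^2\ge\eta/4$, which is the first claim.

If $t\ge10^5a^4$, then $\eta\ge6a\sigma$, so $\Gamma(Q)>a\sigma\ge a\,r(Q)$. A loss above $\frac12$ means that some perturbation fools the vote. Since $\ell_0+\eta/2>\frac12$,
$$A_{\mathbf D^n}(Q)\ge1-2/m^2>1-a\sigma\ge2\ell_0+2a\sigma\ge2\,\mathtt B_a(Q).\qquad∎$$

**Proof of Corollary 4.** Apply Lemma 7 with
$$a=1,\quad\sigma=\frac\varepsilon{20},\quad\theta=\frac{\varepsilon\sigma}{36},\quad\ell_0=\frac\varepsilon2,\quad\eta=1-\frac\varepsilon2,\quad t=\Big\lceil\frac{J(\eta)}{2\theta^2}\Big\rceil.$$
Then $\ell_0+\sigma\le\varepsilon$ and $\ell_0+\eta/2>\frac12$, which proves the first statement.

Now apply $m^{5t}$ independent uniform permutations of $[N]$ to $\mathcal C$. A given $m$-subset belongs to none of the images with probability at most $e^{-m}$. Fix permutations that leave at most an $e^{-m}$ fraction uncovered, and build one pair $(\mathcal H,P)$ for each image, with the same $\mathbf D^n$. The sample is complete and forms a set in some image with probability at least $1-\frac3{2m}-e^{-m}\ge1-\frac2m$. ∎

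## C Proof of Theorem 5

### C.1 Equilibrium attacks

Write $\ell_z(Q)=\max_{g\in G_z}\langle g,Q\rangle$, where $G_z\subset[0,1]^{\mathcal H}$ is the closed convex hull of the loss vectors of the perturbations. In particular, $\ell_z$ is 1-Lipschitz in TV.

More generally, let the $G_z$ be uniformly bounded compact convex sets with support functions $\phi_z$. Let $\mu$ be a finite measure, let $R$ have full support, and let $Q_F$ minimize
$$F(Q)=\int\phi_z(Q)\,d\mu(z)+\mathrm{KL}(Q\|R).$$
The integrals of measurable selections $g_z\in G_z$ form a compact convex set whose support function is $\int\phi_z\,d\mu$. The minimax theorem thus gives a selection with $\langle g_z,Q_F\rangle=\phi_z(Q_F)$ almost everywhere and $Q_F\propto R\exp(-\int g_z\,d\mu)$. We call it an *equilibrium attack* for $F$. Substituting the expression of $Q_F$ gives
$$F(Q)=F(Q_F)+\mathrm{KL}(Q\|Q_F)+\int\big(\phi_z(Q)-\langle g_z,Q\rangle\big)\,d\mu(z),\tag{2}$$
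where the integrand is nonnegative. For a finite sum, the equilibrium attacks form a compact convex set, and we choose the one of least Euclidean norm. This choice commutes with permutations of the terms.

**Lemma 8.** *Fix $Q$. Let $u\in\mathbb R^{\mathcal H}$ be random, with $\mathbb Eu(h)=0$ and $\mathbb Ee^{u(h)}\le e^{v/2}$ for all $h$. Let $F'$ be a random objective of the above form, with minimizer $Q'$, such that*
$$F'(W)\ge F'(Q)+\mathrm{KL}(W\|Q)-\langle u,W-Q\rangle\quad\text{for all }W.$$
*Then $\mathbb E\,\mathrm{KL}(Q\|Q')\le v/2$ and $\mathbb E\,\mathrm{TV}(Q,Q')^2\le v/4$.*

*Proof.* By (2), the hypothesis and change of measure,
$$\mathrm{KL}(Q\|Q')\le F'(Q)-F'(Q')\le\langle u,Q'-Q\rangle-\mathrm{KL}(Q'\|Q)\le\ln\langle e^u,Q\rangle-\langle u,Q\rangle.$$
Conclude with Jensen's and Pinsker's inequalities. ∎

For $T\subset[m]$ of size $t\le m/2$, let $Q^{-T}$ minimize $\frac{\lambda m}{m-t}\sum_{i\notin T}\ell_{z_i}+\mathrm{KL}(\cdot\|P)$. Let $(g_i)$ be the equilibrium attack for $F_\lambda$, with average $\bar g$. Since $\ell_{z_i}\ge\langle g_i,\cdot\rangle$ with equality at $Q_\lambda$, the inequality in Lemma 8 holds for $Q=Q_\lambda$ and $u=\frac{\lambda m}{m-t}\sum_{i\in T}(g_i-\bar g)$. For uniform $T$, Hoeffding's (1963) bound for sampling without replacement allows $v=\lambda^2t$. So, for every sample,
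$$\mathbb E_T\,\mathrm{KL}(Q_\lambda\|Q^{-T})\le\lambda^2t/2,\qquad\mathbb E_T\,\mathrm{TV}(Q_\lambda,Q^{-T})^2\le\lambda^2t/4.\tag{3}$$

### C.2 The counting lemma

The next proof reveals the removed terms in stages, in the spirit of Matoušek (1995). It describes posteriors by multiplicative updates, as in Zhang (2002).

**Lemma 9.** *Let $(b_i)_{i\in I}$ be finitely many support functions of compact convex subsets of $[-1,1]^{\mathcal H}$ that contain $0$. For $Y\subset I$, let $Q^Y$ and $V(Y)$ be the minimizer and the minimum of $\lambda\sum_{i\notin Y}b_i+\mathrm{KL}(\cdot\|R)$. Suppose that $V(\emptyset)\le\lambda^2L$. Call a $j$-subset $Z\subset I$ bad if $b_i(Q^Z)>48\lambda\sqrt j$ for all $i\in Z$. Then there are at most $(2\Xi)^j$ bad sets, where*
$$\Xi=33j(L+j)\sqrt{2|I|+1}.$$

*Proof.* Each $b_i$ is nonnegative and 2-Lipschitz in TV. Since $V$ is nonincreasing, for every $Y$,
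$$\#\{i\notin Y:b_i(Q^Y)\ge\lambda\}\le L.\tag{4}$$
We construct families $\mathcal F(Y,l)$ of at most $\Xi^l$ sets of size $l$ with the following property: for every bad $Z\supsetneq Y$, there is $l\ge1$ such that $Z\setminus Y$ contains a member of $\mathcal F(Y,l)$. Every bad set can then be built from $\emptyset$ by adding such members. There are at most $2^j$ sequences of sizes, so the lemma follows.

First put in $\mathcal F(Y,1)$ the singletons counted in (4). It remains to treat bad sets $Z\supsetneq Y$ such that $b_i(Q^Y)<\lambda$ for all $i\in Z\setminus Y$. For these, $2\,\mathrm{TV}(Q^Z,Q^Y)\ge47\lambda\sqrt j$. Hence $\kappa=\mathrm{KL}(Q^Z\|Q^Y)$ satisfies $\sqrt\kappa\ge32\lambda\sqrt j$.

*Some indices have a large score.* Let $(d_i)_{i\notin Y}$ be the equilibrium attack for the objective defining $Q^Y$, and put $x_i=\langle d_i,Q^Z\rangle$. Evaluating (2) at $Q^Z$ and dropping the terms outside $Z$ from its integral gives
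$$V(Z)+\lambda\sum_{i\in Z\setminus Y}b_i(Q^Z)\ge V(Y)+\kappa+\lambda\sum_{i\in Z\setminus Y}\big(b_i(Q^Z)-x_i\big).$$
As $V(Z)\le V(Y)$, we obtain
$$\sum_{i\in Z\setminus Y}x_i\ge\kappa/\lambda\ge32\sqrt{\kappa j}.\tag{5}$$
Since $\sum_{l\le j}l^{-1/2}\le2\sqrt j$, there is $l\ge1$ such that $l$ indices of $Z\setminus Y$ have $x_i\ge\gamma_0:=16\sqrt{\kappa/l}$.

On $Z\setminus Y$ we also have $x_i\le\lambda+\sqrt{2\kappa}\le2\sqrt\kappa$, so (5) gives $\sqrt\kappa\le2\lambda j$. Thus $512\lambda\le\gamma_0\le32\lambda j$. The rounded value $\gamma=\lambda\lfloor\gamma_0/\lambda\rfloor$ is at least $\gamma_0/2$ and takes at most $32j$ values.

*These indices lie in a short list.* Start from $W=Q^Y$. While some $i\notin Y$ and $s\in\{\pm1\}$ satisfy $s\langle d_i,Q^Z-W\rangle>\gamma/4$, multiply $W$ by $e^{s\gamma d_i/4}$ and normalize. By Hoeffding's lemma, each update lowers $\mathrm{KL}(Q^Z\|W)$ by at least $\gamma^2/16-\gamma^2/32$. There are therefore at most $32\kappa/\gamma^2\le l/2$ updates.

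At the end, the list $\{i\notin Y:\langle d_i,W\rangle\ge3\gamma/4\}$ contains our $l$ indices. Each of its members satisfies $b_i(Q^Z)\ge x_i\ge\gamma/2\ge\lambda$. By (4) applied to $Z$, it has at most $L+j$ members.

The list is determined by $Y$, $\gamma$ and the sequence of updates. Put in $\mathcal F(Y,l)$ all $l$-subsets of all lists of size at most $L+j$ that arise from some $\gamma\in\{\lambda,\dots,32j\lambda\}$ and at most $l/2$ updates. Then
$$|\mathcal F(Y,l)|\le L+32j(2|I|+1)^{l/2}(L+j)^l\le\Xi^l.\qquad∎$$

**Lemma 10.** *Let $m$ exceed an absolute constant, and let $2\le2j\le M\le m^{1/20}$. Fix $m+M$ examples indexed by $U$. For $U'\subset U$, let $Q_{U'}$ minimize $\lambda\sum_{i\in U'}\ell_{z_i}+\mathrm{KL}(\cdot\|P)$. Let $(g_i)$ be the equilibrium attack for $U'=U$, and put $b_i=\ell_{z_i}-\langle g_i,\cdot\rangle$. For a uniform $M$-subset $Z\subset U$,*
$$\Pr\Big(\#\big\{i\in Z:b_i(Q_{U\setminus Z})>50\lambda\sqrt j\big\}\ge2j\Big)\le m^{-j/5}.$$

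*Proof.* By (2), $Q_{U\setminus Z}$ minimizes
$$F=\mathrm{KL}(\cdot\|Q_U)+\lambda\sum_{i\notin Z}b_i-\lambda\sum_{i\in Z}\langle g_i,\cdot\rangle.$$
Suppose that $Z$ has $2j$ indices as in the statement, and let $Z_0$ be the rest of $Z$. Pair these indices and split each pair at random between $Z_1$ and $Z_2$. Apply Lemma 8 to $F'=F-\langle u,\cdot\rangle$, with $u=\lambda(\sum_{Z_1}g_i-\sum_{Z_2}g_i)$ and $v=\lambda^2j$. For some split, the minimizer $Q'$ of $F'$ is within $\lambda\sqrt j/2$ of $Q_{U\setminus Z}$ in TV. Hence $b_i(Q')>48\lambda\sqrt j$ for all $i\in Z_2$.

Up to an additive constant, $F'=\mathrm{KL}(\cdot\|R)+\lambda\sum_{i\in I\setminus Z_2}b_i$, where
$$I=U\setminus(Z_0\cup Z_1),\qquad R\propto Q_U\exp\Big(\lambda\sum_{Z_0}g_i+2\lambda\sum_{Z_1}g_i\Big).$$
Both $I$ and $R$ depend only on $(Z_0,Z_1)$. The exponent lies in $[0,\lambda M]$, so $\mathrm{KL}(Q_U\|R)\le\lambda^2M^2/8$ by Hoeffding's lemma. As $b_i(Q_U)=0$ for all $i$, Lemma 9 applies with $L=M^2/8$, and $Z_2$ is bad. Here $\Xi\le37M^3\sqrt m$. Counting the triples $(Z_0,Z_1,Z_2)$ bounds the probability by
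$$\frac{\binom{m+M}{M-j}\binom{M-j}j}{\binom{m+M}M}(2\Xi)^j\le\Big(\frac{2\Xi M^2}m\Big)^j\le\big(74\,m^{-1/4}\big)^j\le m^{-j/5}.\qquad∎$$

### C.3 The bound for fixed $\lambda$

Fix $\lambda>0$ and an integer $p\ge2$. Put
$$\beta=\lambda m,\qquad\xi=\lambda+\sqrt{p/m},\qquad\lambda_+=\max\{\lambda,m^{-1/2}\}\le\xi.$$
Let $Q^*$ minimize $\beta\overline A_{\mathbf D^n}+\mathrm{KL}(\cdot\|P)$, with equilibrium attack $(g_z^*)$. Neither depends on the sample. Define
$$\Delta_z(Q)=\ell_z(Q)-\langle g^*_z,Q\rangle\in[0,1],\qquad\widehat\Delta=\frac1m\sum_i\Delta_{z_i}(Q_\lambda),\qquad u=\mathbb E_zg_z^*-\frac1m\sum_ig^*_{z_i}.$$
Each $\Delta_z$ is 2-Lipschitz in TV, and
$$\Gamma(Q_\lambda)=\langle u,Q_\lambda\rangle+\mathbb E_z\Delta_z(Q_\lambda)-\widehat\Delta.\tag{6}$$

**Step 1: the linear part.** Let $\kappa=\mathrm{KL}(Q_\lambda\|Q^*)$. Since $Q^*\propto P\exp(-\beta\,\mathbb E_zg_z^*)$, the inequality $F_\lambda(Q_\lambda)\le F_\lambda(Q^*)$ reads
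$$\widehat\Delta+\kappa/\beta\le\langle u,Q_\lambda-Q^*\rangle.$$
Put $s=2\beta+2\sqrt{mp}$. By change of measure, Hoeffding's lemma and Markov's inequality, with probability at least $1-e^{-p}$,
$$\langle u,Q_\lambda\rangle\le\frac{\kappa+p}s+\frac s{8m}\le\frac\kappa{2\beta}+\xi.$$
By Hoeffding's inequality, $-\langle u,Q^*\rangle\le\xi$ with probability at least $1-e^{-p}$. Together these give $\widehat\Delta+\kappa/(2\beta)\le2\xi$. So, with probability at least $1-2e^{-p}$,
$$\widehat\Delta\le2\xi,\qquad\langle u,Q_\lambda\rangle\le3\xi.\tag{7}$$

**Step 2: large values of $\Delta_z$.** Fix an integer $1\le t\le m/2$ and let $s=2\lambda_+\sqrt t$. Let $\alpha=\Pr_z(\Delta_z(Q_\lambda)>3s)$, and let $\hat\alpha$ be the fraction of the sample with $\Delta_{z_i}(Q_\lambda)>s$. For a uniform $t$-subset $T$, let $\mu_T$ be the probability of $\{z:\Delta_z(Q^{-T})>2s\}$, and let $N_T$ count the examples of $T$ in this set. Given $T$ and the other examples, $N_T$ is binomial with parameters $t$ and $\mu_T$. Hence
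$$\mathbb E\big[2^{-N_T}e^{t\mu_T/2}\big]\le1.$$

Given the sample, (3) shows that $2\,\mathrm{TV}(Q_\lambda,Q^{-T})\le s$ with probability at least $\frac34$. With probability at least $\frac12$, at most $2t\hat\alpha$ examples of $T$ have $\Delta_{z_i}(Q_\lambda)>s$. When both hold, $\mu_T\ge\alpha$ and $N_T\le2t\hat\alpha$. It follows that $\mathbb E\exp(t\alpha/2-2t\hat\alpha\ln2)\le4$. Therefore, for any $q>0$, with probability at least $1-4e^{-q}$,
$$\alpha\le3\hat\alpha+2q/t.$$

Fix an integer $t_0\ge1$. Apply this with $t_k=4^kt_0$, $s_k=2\lambda_+\sqrt{t_k}$ and $q_k=(k+1)p$, for all $k\ge0$ such that $3s_k<1$. These indices satisfy $t_k<m/36$. Since $\sum_ks_k\mathbf 1[x>s_k]\le2x$ for $x\ge0$, with probability at least $1-7e^{-p}$,
$$\mathbb E_z\big(\Delta_z(Q_\lambda)-6\lambda_+\sqrt{t_0}\big)_+\le\sum_k3s_k\alpha_k\le18\widehat\Delta+\frac{48\lambda_+p}{\sqrt{t_0}}.\tag{8}$$

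**Step 3: small values of $\Delta_z$.** Assume that $m$ is large and $p\le m^{1/60}$. Set
$$\tau=6\lambda_+p,\qquad M=p^3,\qquad j=\lceil5p/\ln m\rceil\le p,$$
and let $\chi$ be the projection of $\mathbb R$ onto $[0,\tau]$. Add $M$ fresh examples, indexed by $Z$. Let $g_i$ and $b_i$ be as in Lemma 10 for the enlarged sample, and put $e_i(Q)=\chi(\langle g_i-g^*_{z_i},Q\rangle)$. Since $\Delta_{z_i}=\langle g_i-g^*_{z_i},\cdot\rangle+b_i$ and $b_i\ge0$,
$$e_i\le\Delta_{z_i},\qquad\chi(\Delta_{z_i})\le e_i+\min\{b_i,\tau\}.\tag{9}$$

Let $T$ be an independent uniform $M$-subset of $[m]$, and let $\mathcal K=\{Q:\mathrm{KL}(Q\|Q^{-T})\le2\lambda^2M\}$. We claim that each of the following events has probability at least $1-e^{-p}$:

- **(a)** fewer than $2j$ indices $i\in Z$ have $b_i(Q_\lambda)>50\lambda\sqrt j$;
- **(b)** $\sup_{Q\in\mathcal K}\frac1M\big(\sum_{i\in Z}e_i(Q)-\sum_{i\in T}e_i(Q)\big)\le4\lambda+\tau\sqrt{2p/M}$.

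For (a), use exchangeability and Lemma 10. For (b), condition on $T$ and pair it with $Z$. Exchanging the examples within a pair preserves the law of the enlarged sample, leaves $\mathcal K$ unchanged, and exchanges the two functions $e_i$. We may therefore insert an independent random sign $\varsigma_k$ in front of the difference of each pair, and condition on the examples. For $d_1,\dots,d_M\in[-1,1]^{\mathcal H}$, the contraction inequality and change of measure give
$$\mathbb E\sup_{\mathcal K}\sum_k\varsigma_k\chi(\langle d_k,Q\rangle)\le\mathbb E\sup_{\mathcal K}\Big\langle\sum_k\varsigma_kd_k,Q\Big\rangle\le\inf_{s>0}\Big(\frac{2\lambda^2M}s+\frac{sM}2\Big)=2\lambda M.$$
So the symmetrized supremum has mean at most $4\lambda$. One sign changes it by at most $2\tau/M$, and McDiarmid's inequality proves (b).

Given $\mathbf S$, each of the next three events has probability at least $\frac34$. This follows from (3) and Markov's inequality for (c), from Markov's inequality for (d), and from Chebyshev's inequality for (e).

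- **(c)** $Q_\lambda\in\mathcal K$;
- **(d)** $\frac1M\sum_{i\in T}\Delta_{z_i}(Q_\lambda)\le4\widehat\Delta$;
- **(e)** $\mathbb E_z\chi(\Delta_z(Q_\lambda))\le\frac1M\sum_{i\in Z}\chi(\Delta_{z_i}(Q_\lambda))+\tau/\sqrt M$.

Outside a set of samples $\mathbf S$ of probability at most $8e^{-p}$, the conditional probability that (a) or (b) fails is below $\frac14$. For such a sample, some choice of $T$ and of the fresh examples satisfies all five events. Using (9),
$$\begin{aligned}\mathbb E_z\min\{\Delta_z(Q_\lambda),\tau\}&\le4\widehat\Delta+4\lambda+50\lambda\sqrt j+\tau\Big(\frac1{\sqrt M}+\sqrt{\frac{2p}M}+\frac{2j}M\Big)\\&\le4\widehat\Delta+23\lambda_++50\lambda\sqrt j.\end{aligned}\tag{10}$$

**Combining the steps.** Insert (7), (10), and (8) with $t_0=p^2$ into (6). With probability at least $1-17e^{-p}$,
$$\Gamma(Q_\lambda)\le C_1\Big(\lambda\sqrt{1+p/\ln m}+\sqrt{p/m}\Big)\tag{11}$$
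for an absolute constant $C_1$. If $m$ is below any given absolute constant, (11) holds for all $p\ge2$ after enlarging $C_1$. Indeed, $\ln m$ is then bounded, and (6), (7) and (8) with $t_0=p$ suffice.

### C.4 All values of $\lambda$

Take $p=\lceil\ln(17m^2/\delta)\rceil$. Then $p\le4c$ and $p/\ln m=O(\Lambda)$, and $p\le m^{1/60}$ once $m$ exceeds an absolute constant. With probability at least $1-\delta$, (11) holds for all $\lambda\in\{1/m^2,2/m^2,\dots,1\}$.

Adding (2) for $F_\lambda$ at $Q_{\lambda'}$ and for $F_{\lambda'}$ at $Q_\lambda$ gives
$$4\,\mathrm{TV}(Q_\lambda,Q_{\lambda'})^2\le m(\lambda'-\lambda)\big(\overline A_{\mathbf S}(Q_\lambda)-\overline A_{\mathbf S}(Q_{\lambda'})\big)\le m|\lambda'-\lambda|\,\mathrm{TV}(Q_\lambda,Q_{\lambda'}).$$
Rounding $\lambda\le1$ up to the grid therefore changes $\Gamma(Q_\lambda)$ by at most $1/(2m)$, and it changes the right-hand side of (11) by $O(\sqrt\Lambda/m^2)$. Both are $O(\sqrt{c/m})$. For $\lambda>1$, the theorem follows from $\Gamma\le1$. ∎

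## D Proof of Theorem 6

*(i)* Take $K=c$ and $t=\lceil10^5a^4\rceil$. Since $\Lambda$ and $c$ are $O(m^{1/100})$, Theorem 3 applies for large $m$. The assumption on $a$ implies $\Lambda\ge50^4$ and
$$5t\le10^6a^4\le0.16\,\Lambda<\Lambda-1.$$
The certificate thus fails with probability at least $m^{-5t}>m^{1-\Lambda}=\delta$.

*(ii)* On the event of Theorem 5, let $Q$ be a local minimizer of $\mathtt B_a$. By Proposition 2 and the inequality $\sqrt{c/m}\le\sqrt2\,r(Q)$,
$$\Gamma(Q)\le C\Big(\frac{4\sqrt\Lambda}a+\sqrt2\Big)r(Q).$$
Since $\Lambda\ge1$, this is at most $a\,r(Q)$ when $a\ge C_0\Lambda^{1/4}$ and $C_0$ is large enough. ∎
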